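# The Wasserstein Information Matrix Is the Fisher Information of an Unordered Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an unordered batch of noisy outputs reveals about the parameter of a push-forward generative model. Let $n$ be the batch size, $\gamma\to0$ the noise variance and $r$ the dimension of the generated measure. We prove that when $n\gamma^{r/2}\to\infty$, with an extra logarithmic factor if $r=2$, the normalized Fisher information converges to the Wasserstein information matrix and the experiment is locally asymptotically normal. The Wasserstein natural gradient is therefore a limit of Fisher–Rao natural gradients, and its matrix gives the efficiency bound for all estimators. The condition $n\gamma^{r/2}\to\infty$ is necessary. For injective generators with $r\ge3$ there is a phase transition at a finite positive value of $n\gamma^{r/2}$, below which forgetting the order costs no information to leading order. We also identify the Sinkhorn information matrix, at every regularization, with the Fisher information per sample of two unordered batches.

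## 1 Introduction

Let $\alpha_\vartheta=(T_\vartheta)_\sharp\mu$ be a generative model, with latent law $\mu$, parameter $\vartheta\in\mathbb R^d$ and outputs in $\mathbb R^q$. A natural gradient method preconditions the gradient of the loss with the inverse of an information matrix. The classical choice is the Fisher matrix [2], which measures how precisely data determine the parameter. It is usually undefined for a generator, because the support of $\alpha_\vartheta$ moves with $\vartheta$.

Two replacements come from optimal transport: the Wasserstein information matrix (WIM) [17, 18], and the Sinkhorn information matrix (SIM) of Shen, Wang, Ribeiro and Hassani [21]. Both are named by analogy, since each is the Hessian of a divergence. We ask whether they measure the information in actual data.

Shen et al. estimate SIM by pushing one latent batch through the generator at two nearby parameters and comparing the outputs as unordered clouds. We turn this device into a statistical experiment. Draw $z_i\sim\mu$ and $\xi_i\sim\mathcal N(0,I_q)$ independently, set

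$$Y_i=T_\vartheta(z_i)+\sqrt\gamma\,\xi_i,\qquad i=1,\dots,n,\tag{1}$$

and observe $z_1,\dots,z_n$ together with the **unordered** set $\{Y_1,\dots,Y_n\}$. The likelihood is an $n\times n$ permanent. Its behavior is governed by $\lambda=n\gamma^{r/2}$, which is of the order of the number of points in a ball of radius $\sqrt\gamma$. Our contributions are the following.

1. For large $\lambda$, the normalized Fisher information of (1) converges to WIM and the experiment is locally asymptotically normal (Theorem 5.1). For $r\ne2$ the condition $\lambda\to\infty$ is necessary and sufficient, unless WIM already equals the information of the ordered batch (Proposition 5.3).
2. For injective generators and $\lambda$ below a positive constant, the limit is the Gauss–Newton matrix, as if the order were known (Theorem 5.2). For $r\ge3$ this yields a critical value $0<\lambda_c<\infty$ (Corollary 5.4). It also shows that the posterior of a planted Euclidean matching develops macroscopic cycles (Corollary 5.5).
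3. At each fixed $\gamma$, SIM is exactly $\gamma$ times the limiting Fisher information per sample of two unordered batches, observed through an explicit tilted Gaussian channel (Theorem 6.1).

**Notation.** We fix the true parameter $\theta$ and write $T=T_\theta$, $\alpha=\alpha_\theta$, $X_i=T(z_i)$ and $s=\sqrt\gamma$. Limits are taken along an arbitrary sequence of pairs $(n,\gamma)$ with $n\to\infty$. Constants $c,C>0$ do not depend on $n$ or $\gamma$. Norms and inner products without subscripts are those of $L^2$.

## 2 Related Work on Information Matrices

Li and Zhao [18] proved a Wasserstein–Cramér–Rao inequality. It bounds the expected squared gradient of a statistic, which García Trillos, Jaffe and Sen [11] interpret as sensitivity to infinitesimal noise. That interpretation corresponds to the elementary half of Theorem 5.1: smooth statistics extract the information WIM. Our task is to show that no statistic extracts more, including those that try to match individual points.

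Lavenant et al. [15] developed the Riemannian geometry of SIM. Mordant and Xu [19] and Xu [23] proved that its metric tensor converges to the Wasserstein one, for finitely supported measures and for gradient perturbations of certain densities. These results compare two transport metrics and involve no likelihood.

Unordered pairs are known in statistics as broken samples [7]. Bai and Hsing [4] and Jiao, Wu and Xu [13] study the detection of dependence in them through the second moment of the permanent. Harchaoui, Liu and Pal [12] use Hoeffding decompositions to show that, for a fixed law of the pair, the leading fluctuation is a projection onto additive functions. The projection step in Theorem 6.1 is a version of their result. In (1) the law of the pair becomes singular and that second moment diverges. The preprint [20] compares linear statistics of unlabelled snapshots with the labelled information. To our knowledge, the limit in Theorem 5.1 and the transition in Corollary 5.4 are new.

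Recovery of the matching itself is studied in [6, 14]. Our proof for small $\lambda$ uses the counting of augmenting cycles from [14]. Fan, Wee and Yang [8] analyze the posterior at constant $\lambda$ in dimension one, and ask whether further phase transitions occur in higher dimensions. Our proof for large $\lambda$ adapts the unpredictable paths of Benjamini, Pemantle and Peres [5], which were applied to synchronization and spin systems in [1, 10].

## 3 Preliminaries

**Assumption 1.** There is $J\in L^2(\mu;\mathbb R^{q\times d})$ with $\|T_{\theta+h}-T_\theta-Jh\|_{L^2(\mu)}=o(|h|)$.

**Assumption 2.** We have $\alpha=\Phi_\sharp\nu$, where $\Phi:\Omega\to\mathbb R^q$ is bi-Lipschitz and $\nu$ has a bounded density $\rho$ on $\Omega\subseteq\mathbb R^r$. Either $\Omega$ is bounded, open and convex and $\inf\rho>0$, or $\Omega=\mathbb R^r$ and $\rho$ is bounded away from zero on compact sets.

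Assumption 2 concerns only the output law. It covers ReLU networks that are injective on a closed latent cube with the uniform law. It also covers every generator whose output has a bounded, continuous, positive density on $\mathbb R^q$. It implies

$$\alpha(B(x,t))\le Ct^r\qquad\text{for all }x\in\mathbb R^q,\ t>0.\tag{2}$$

**The Gauss–Newton and Wasserstein Matrices.** Let $\mathrm{Tan}$ be the closure of $\{\nabla\psi\circ T:\psi\in C_c^\infty(\mathbb R^q)\}$ in $L^2(\mu;\mathbb R^q)$. Let $\Pi$ be the orthogonal projection onto it, applied to $J$ column by column. Set

$$\mathbf G=\mathbb E[J^\top J],\qquad \mathbf W=\mathbb E[(\Pi J)^\top\Pi J].$$

The matrix $\mathbf W$ is WIM, the pull-back of the Wasserstein metric tensor. The difference $\mathbf G-\mathbf W\succeq0$ measures motions that rearrange outputs without changing their law to first order.

**The Information of a Batch.** Let $e_i=(z_i,\xi_i)$, with law $\pi=\mu\otimes\mathcal N(0,I_q)$. Write $\mathbb G_n\ell=n^{-1/2}\sum_i\ell(e_i)$ and $\ell_v(z,\xi)=v(z)\cdot\xi$. Let $\mathcal O_n$ be generated by the multisets $\{z_i\}$ and $\{Y_i\}$. By exchangeability it is sufficient for (1).

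For $\delta\in\mathbb R^q$ we have $\mathbb E(e^{\delta\cdot\xi/2-|\delta|^2/4}-1-\delta\cdot\xi/2)^2\le C\min(|\delta|^2,|\delta|^4)$. Together with Assumption 1, this shows that the ordered experiment is differentiable in quadratic mean. It also shows, as in [22, Theorem 7.2], that for bounded $\gamma$ its likelihood ratio $L_n$ between $\theta+h\sqrt{\gamma/n}$ and $\theta$ satisfies

$$\log L_n=\mathbb G_n\ell-\tfrac12\|\ell\|^2+o_P(1),\qquad \mathbb EL_n=1,\tag{3}$$

with $\ell=\ell_{Jh}$. Passing to a statistic replaces scores and likelihood ratios by their conditional expectations [16]. Hence $\mathbf I_{n,\gamma}$, defined as $\gamma/n$ times the Fisher matrix of (1), is given by

$$h^\top\mathbf I_{n,\gamma}h=\big\|\mathbb E[\mathbb G_n\ell_{Jh}\mid\mathcal O_n]\big\|^2.$$

We call (1) *locally asymptotically normal (LAN) with information* $\mathbf M$ if there are $\mathcal O_n$-measurable $\Delta_n\Rightarrow\mathcal N(0,\mathbf M)$ such that, for every $h$,

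$$\log\mathbb E[L_n\mid\mathcal O_n]=h^\top\Delta_n-\tfrac12h^\top\mathbf Mh+o_P(1).$$

## 4 Methodology

We avoid evaluating the permanent. Instead we determine which first-order fluctuations a function of the two multisets can have. In this section the $e_i\sim\pi$ are any i.i.d. variables that encode pairs. A statistic is *observable* if it depends only on the multiset of first members and the multiset of second members. In (1), $e=(z,\xi)$ encodes the pair $(z,T(z)+s\xi)$.

Let $\pi_n$ be laws with $\|d\pi_n/d\pi-1\|_\infty\to0$, and let $F_n$ be observable and bounded in $L^2(\pi_n^{\otimes n})$. The *influence* of $F_n$ is

$$f_n(e)=\sqrt n\,\big(\mathbb E[F_n\mid e_1=e]-\mathbb EF_n\big),$$

with expectations under $\pi_n^{\otimes n}$. By Bessel's inequality, $(f_n)$ is bounded in $L^2(\pi)$. We call its weak limit points *limit influences*.

A centered $\ell\in L^2(\pi)$ is *visible* if $\|\mathbb G_n\ell-\mathbb E[\mathbb G_n\ell\mid\mathcal O_n]\|\to0$. It is *invisible* if it is orthogonal to every limit influence. Since $\mathbb G_n$ is an isometry on centered functions, the visible functions form a closed subspace.

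**Proposition 4.1.** Let $\ell=\ell^++\ell^-$ be an orthogonal decomposition with $\ell^+$ visible and $\ell^-$ invisible. Then $\|\mathbb E[\mathbb G_n\ell\mid\mathcal O_n]-\mathbb G_n\ell^+\|\to0$. Moreover, (3) implies

$$\log\mathbb E[L_n\mid\mathcal O_n]=\mathbb G_n\ell^+-\tfrac12\|\ell^+\|^2+o_P(1).$$

An observable statistic does not change when partners are exchanged along a cycle. The next inequality transfers this invariance to the influence.

Let $2\le m\le n/2$, and let $\omega$ be a random index. Given $\omega$, let $A_j,B_j$, for $j\in\mathbb Z/m$, be laws for the first and second members of a pair. For $\iota\in\{0,1\}$, assume that $A_{j+\iota}\otimes B_j$ has a density $p_j^{\omega,\iota}$ with respect to $\pi_n$, bounded uniformly in $\omega$. With $\omega'$ an independent copy of $\omega$, set

$$N_j^\iota=\frac2n\sum_{l}\big\langle p_j^{\omega,\iota},p_l^{\omega',\iota}\big\rangle_{L^2(\pi_n)}.$$

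**Proposition 4.2 (Exchange Inequality).** For every observable $F_n$,

$$\Big|\mathbb E\sum_j\int f_n\,d\big((A_j-A_{j+1})\otimes B_j\big)\Big|\le\sqrt n\,\|F_n\|\sum_{\iota=0}^1\Big(\mathbb E\sum_{S\subseteq\mathbb Z/m,\ |S|\ge2}\ \prod_{j\in S}N_j^\iota\Big)^{1/2}.\tag{4}$$

Both propositions are proved in Appendix A. The right side of (4) is small when two independent copies of the cycle rarely meet many times.

## 5 Wasserstein Information Matrix

Assumptions 1 and 2 are in force throughout this section. The proofs are in Appendix B.

**Theorem 5.1 (Dense Batches).** Let $\gamma\to0$ and $\lambda=n\gamma^{r/2}\to\infty$. If $r=2$, assume also that $\lambda/\log^2(1/\gamma)\to\infty$. Then $\mathbf I_{n,\gamma}\to\mathbf W$, and (1) is LAN with information $\mathbf W$.

*Proof sketch.* Gradient fields are visible through the statistics $\sum_i\psi(Y_i)-\sum_i\psi(X_i)$. For the converse, exchanging two neighboring pairs shows that a limit influence is linear in the tangential part of the noise. Its coefficient is a vector field $b$ on $\Omega$. Exchanging about $1/s$ pairs along a random macroscopic loop shows that $b$ has no circulation, so $b$ is a gradient. The loop is perturbed at every scale to keep the right side of (4) small.

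**Remark.** Suppose $\mathbf W\succ0$. Then the Fisher–Rao natural gradient of (1), multiplied by $n/\gamma$, converges to the Wasserstein natural gradient. By the Hájek–Le Cam theory [22, Chapter 8], $\mathcal N(0,\mathbf W^{-1})$ gives the local asymptotic minimax bound at rate $\sqrt{n/\gamma}$. By Le Cam's third lemma, the natural gradient step $\theta+\sqrt{\gamma/n}\,\mathbf W^{-1}\Delta_n$ attains this bound in the local experiment at $\theta$.

**Theorem 5.2 (Sparse Batches).** There is $\lambda_0>0$, depending only on $\alpha$, with the following property. If $T$ is injective and $\lambda\le\lambda_0$, then $\mathbf I_{n,\gamma}\to\mathbf G$, and (1) is LAN with information $\mathbf G$.

Here $\lambda$ need not tend to zero, so a positive fraction of the points may have ambiguous partners.

**Proposition 5.3.** If $\gamma\to0$, then

$$\mathbf I_{n,\gamma}\succeq\mathbf W+\frac{c}{(1+\lambda)^2}(\mathbf G-\mathbf W)-o(1).$$

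Consequently, if $r\ne2$ and $\mathbf G\neq\mathbf W$, then $\mathbf I_{n,\gamma}\to\mathbf W$ if and only if $\lambda\to\infty$.

**Corollary 5.4 (Phase Transition).** Let $r\ge3$, let $T$ be injective and let $\mathbf G\ne\mathbf W$. Define the information loss

$$\mathcal L(\lambda)=\limsup_{\gamma\to0}\ \operatorname{tr}\big(\mathbf G-\mathbf I_{\lfloor\lambda\gamma^{-r/2}\rfloor,\gamma}\big).$$

There is $\lambda_c\in(0,\infty)$ such that $\mathcal L=0$ on $(0,\lambda_c)$ and $0<\mathcal L<\operatorname{tr}(\mathbf G-\mathbf W)$ on $(\lambda_c,\infty)$. The function $\mathcal L$ is nondecreasing and tends to $\operatorname{tr}(\mathbf G-\mathbf W)$ at infinity.

**Corollary 5.5 (Macroscopic Cycles).** Let $X_i$ be uniform on $(0,1)^r$ with $r\ge3$, and let $Y_i=X_i+\sqrt\gamma\xi_i$ with $\gamma\to0$. Draw a permutation $\sigma$ with probability proportional to $\exp(-\sum_i|Y_{\sigma(i)}-X_i|^2/2\gamma)$. If $\lambda\le\lambda_0$, then with probability tending to one every cycle of $\sigma$ has length $O(\log n)$. On the other hand, there are $\Lambda,\delta>0$ such that if $\lambda\ge\Lambda$, then eventually, with probability at least $\delta$, the points $X_i$ of some cycle form a set of diameter at least $\delta$.

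**Remark (Low Dimensions).** Many points per ball do not by themselves force the limit $\mathbf W$. Take $T_\vartheta(z)=e^{\mathrm i(z+\vartheta)}\in\mathbb C$ with $z$ a uniform angle, so that $\mathbf W=0$ and $\mathbf G=1$. The sum $\sum_j(\arg Y_j-z_j)$ is observable modulo $2\pi$ and fluctuates at scale $\sqrt{n\gamma}$. The rotation is therefore visible whenever $n\gamma\to0$, even if $\lambda=n\sqrt\gamma\to\infty$. Assumption 2 excludes such closed curves.

For $r=2$ we do not know whether the logarithm can be removed. The question resembles the Kosterlitz–Thouless reconstruction problem of [9].

## 6 Sinkhorn Information Matrix

We now fix $\gamma>0$ and drop Assumption 2. Assume that, near $\theta$, the map $T_\vartheta(z)$ is $C^2$ in $\vartheta$ and is bounded, together with these derivatives, uniformly in $z$. Let $\mathrm{OT}_\gamma$ be the entropic transport cost for $|x-x'|^2/2$. The Sinkhorn divergence and SIM are

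$$\mathcal S(\alpha,\alpha')=\mathrm{OT}_\gamma(\alpha,\alpha')-\tfrac12\mathrm{OT}_\gamma(\alpha,\alpha)-\tfrac12\mathrm{OT}_\gamma(\alpha',\alpha'),\qquad\mathbf H=\nabla^2_\vartheta\,\mathcal S(\alpha_\vartheta,\alpha_\theta)\big|_{\vartheta=\theta}.$$

Let $\beta>0$ be the symmetric Sinkhorn scaling of $\alpha$. Thus $k(x,x')=\beta(x)\beta(x')e^{-|x-x'|^2/2\gamma}$ satisfies $\int k(x,x')\,d\alpha(x')=1$ for every $x\in\mathbb R^q$. With $g_\gamma(y)=(2/\pi\gamma)^{q/4}e^{-|y|^2/\gamma}$, define

$$\Psi(y)=\int g_\gamma(y-x)\beta(x)\,d\alpha(x),\qquad Q(y\mid x)=\beta(x)\,g_\gamma(y-x)\,\Psi(y).$$

The kernel $Q$ is the first half of the Schrödinger bridge from $\alpha$ to itself. Like the second argument of $\mathcal S$, it stays frozen at $\theta$.

**Theorem 6.1.** Given hidden codes $z_i\sim\mu$, draw $Y_i'\sim Q(\cdot\mid T_\theta(z_i))$ and $Y_i\sim Q(\cdot\mid T_\vartheta(z_i))$ independently. Let $\mathbf F_n$ be the Fisher matrix at $\vartheta=\theta$ of the two unordered sets $\{Y_i'\}$ and $\{Y_i\}$. Then

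$$\lim_{n\to\infty}\frac\gamma n\,\mathbf F_n=\mathbf H.$$

The proof is in Appendix C.

## 7 Broader Impact

These results are theoretical and local in the parameter. They may bear on data release and particle tracking. Shuffling sparse noisy records hides essentially no parametric information, while shuffling dense ones hides the measure-preserving part of a motion at the scale $\sqrt{\gamma/n}$.

## A Appendix on Methodology

### A.1 Proof of Proposition 4.1

Let $F_n=\mathbb E[\mathbb G_n\ell^-\mid\mathcal O_n]$, and let $f_n$ be its influence under $\pi_n=\pi$. Then $\|F_n\|^2=\mathbb E[F_n\mathbb G_n\ell^-]=\langle f_n,\ell^-\rangle\to0$. This proves the first claim.

For the second, choose centered $\ell_n\to\ell^-$ in $L^2(\pi)$ with $\|\ell_n\|_\infty=o(\sqrt n)$. For $t\in[0,1]$ put

$$\pi_{n,t}=(1+t\ell_n/\sqrt n)\,\pi,\qquad L_n^-=\prod_i\big(1+\ell_n(e_i)/\sqrt n\big).$$

Now take $F_n=\operatorname{sign}(\mathbb E[L_n^-\mid\mathcal O_n]-1)$, with influence $f_{n,t}$ under $\pi_{n,t}$. The derivative of $t\mapsto\int F_n\,d\pi_{n,t}^{\otimes n}$ is $\langle f_{n,t},\ell_n\rangle_{L^2(\pi)}$. By the mean value theorem and invisibility, for some $t_n$,

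$$\mathbb E\big|\mathbb E[L_n^-\mid\mathcal O_n]-1\big|=\langle f_{n,t_n},\ell_n\rangle_{L^2(\pi)}\to0.\tag{5}$$

Let $Z_n=\exp(\mathbb E[\mathbb G_n\ell^+\mid\mathcal O_n]-\frac12\|\ell^+\|^2)$. Taylor expansion gives $\log L_n^-=\mathbb G_n\ell^--\frac12\|\ell^-\|^2+o_P(1)$. By (3) and visibility, $L_n-Z_nL_n^-\to0$ in probability.

Both $L_n$ and $L_n^-$ are uniformly integrable, because they are nonnegative, have mean one, and converge in law to variables of mean one. Hence $(L_n-Z_nL_n^-)\mathbf 1\{Z_n\le K\}\to0$ in $L^1$ for every $K$. Condition on $\mathcal O_n$ and use (5). Since $\log Z_n$ is tight, we obtain $\mathbb E[L_n\mid\mathcal O_n]/Z_n\to1$ in probability. ∎

### A.2 Proof of Proposition 4.2

The symmetric function $F_n$ has a Hoeffding decomposition under $\pi_n$:

$$F_n=\sum_{S\subseteq[n]}f^{(|S|)}\big((e_i)_{i\in S}\big),\qquad\|F_n\|^2=\sum_k\binom nk\|f^{(k)}\|^2.$$

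Each $f^{(k)}$ is symmetric and centered in every argument, and $f_n=\sqrt n f^{(1)}$.

Given $\omega$, draw $a_j\sim A_j$ and $b_j\sim B_j$ independently. Form the $m$ pairs $(a_{j+\iota},b_j)$ and append $n-m$ independent pairs with law $\pi_n$. The law of this configuration has a bounded density with respect to $\pi_n^{\otimes n}$. The value of $F_n$ is the same for $\iota=0$ and $\iota=1$. Its expectation is $\sum_{k\le m}\langle f^{(k)},P_k^\iota\rangle$, where

$$P_k^\iota=\mathbb E\sum_{|S|=k}\operatorname{Sym}\bigotimes_{j\in S}p_j^{\omega,\iota}$$

and $\operatorname{Sym}$ averages over the orders of the arguments. The terms $k=0$ agree, so

$$|\langle f^{(1)},P_1^0-P_1^1\rangle|\le\sum_\iota\sum_{k=2}^m\|f^{(k)}\|\,\|P_k^\iota\|.\tag{6}$$

All the densities are nonnegative. Summing over injections $\tau:S\to\mathbb Z/m$, and then enlarging the sum to all maps, gives

$$\|P_k^\iota\|^2=\frac1{k!}\mathbb E\sum_{|S|=k}\sum_\tau\prod_{j\in S}\langle p_j^{\omega,\iota},p_{\tau(j)}^{\omega',\iota}\rangle\le\frac{(n/2)^k}{k!}\,\mathbb E\sum_{|S|=k}\prod_{j\in S}N_j^\iota.$$

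For $k\le n/2$ we have $(n/2)^k/k!\le\binom nk$. Cauchy–Schwarz in (6) now gives (4). ∎

## B Appendix on WIM

### B.1 Proof of Theorem 5.1

For $\psi\in C_c^\infty(\mathbb R^q)$, the function $s^{-1}(\psi(T(z)+s\xi)-\psi(T(z)))$, minus its mean, converges in $L^2(\pi)$ to $\ell_{\nabla\psi\circ T}$. Its sum over the batch is observable. Thus, whenever $\gamma\to0$,

$$\ell_v\text{ is visible for every }v\in\mathrm{Tan}.\tag{7}$$

We will prove that for every limit influence $f$,

$$V(z):=\mathbb E_\xi[f(z,\xi)\,\xi]\quad\text{belongs to }\mathrm{Tan}.\tag{8}$$

Since $\langle f,\ell_w\rangle=\langle V,w\rangle$, this makes $\ell_w$ invisible for all $w\perp\mathrm{Tan}$. The theorem then follows from Proposition 4.1, with $\ell^+=\ell_{\Pi Jh}$ and $h^\top\Delta_n=\mathbb E[\mathbb G_n\ell^+\mid\mathcal O_n]$.

Pass to a subsequence along which $f_n\rightharpoonup f$.

**Step 1: Laws at the noise scale.** Let $u(z)=\Phi^{-1}(T(z))$, and let $\mu_u$ be the conditional law of $z$ given $u(z)=u$. Take continuous, compactly supported probability densities $p$ on $\Omega$, $\kappa$ on $\mathbb R^r$ and $\chi$ on $\mathbb R^q$. Take a bounded $g\ge0$ with $\int g\,d\mu_u=1$ for a.e. $u$. Define two laws:

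- $A_u^g$ draws $h\sim\kappa$ and then $z\sim g\,\mu_{u+sh}$.
- $B_u^\chi$ is the law of $\Phi(u)+s\eta$, where $\eta\sim\chi$.

Let $u$ range over a compact subset of $\Omega$ and $t$ over a bounded subset of $\mathbb R^r$. Under $A^g_{u+st}\otimes B^\chi_u$, the variable $\xi$ has bounded support and a bounded conditional density given $z$. For large $n$ this law therefore has density at most $Cs^{-r}$ with respect to $\pi_n$, and is supported on $\{|u(z)-u|\le Cs\}$. The inner product in $L^2(\pi_n)$ of two such densities, based at $u$ and $u'$, is at most

$$Cs^{-r}\,\mathbf 1\{|u-u'|\le C_0s\}.\tag{9}$$

Write $f^g(u,\xi)=\int f(z,\xi)g(z)\,d\mu_u(z)$ and $\bar f=f^1$. We claim that

$$\int p(u-x)\int f_n\,d(A^g_{u+st}\otimes B_u^\chi)\,du\to\iiint p(u-x)\kappa(h)\chi(\eta)\,f^g\big(u,\eta-\nabla\Phi(u)(t+h)\big)\,d\eta\,dh\,du.\tag{10}$$

The convergence is uniform for bounded $t$, and for $x$ in any compact set on which $x+\operatorname{supp}p\subset\Omega$.

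Indeed, with respect to $g(z)\,d\mu_{u'}(z)\,du'\,d\xi$, the mixture on the left has density

$$\int\kappa(h)\,p\big(u'-s(t+h)-x\big)\,\chi\Big(\xi+\frac{\Phi(u')-\Phi(u'-s(t+h))}s\Big)\,dh.$$

These functions are uniformly bounded and are supported in a fixed compact subset of $\Omega\times\mathbb R^q$. By Rademacher's theorem they converge a.e., also when $t$ and $x$ are replaced by convergent sequences. The densities with respect to $\pi$ thus converge strongly in $L^2(\pi)$. Pairing with $f_n\rightharpoonup f$ proves (10).

**Step 2: Exchanging two pairs.** Apply (4) with $m=2$, $\omega=u\sim p$ and

$$A_0=A_u^g,\quad A_1=A^1_{u+st},\quad B_0=B_u^{\chi_0},\quad B_1=B_u^{\chi_1}.$$

By (9), the right side of (4) is at most $C(ns^r/\lambda^2)^{1/2}=C\lambda^{-1/2}\to0$. Use (10), and then let $\kappa$ concentrate at zero. This gives

$$\iint p(u)(\chi_0-\chi_1)(\eta)\big[f^g(u,\eta)-\bar f(u,\eta-\nabla\Phi(u)t)\big]\,d\eta\,du=0.\tag{11}$$

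First take $t=0$ and $g=1+g_0-\mathbb E[g_0\mid u]$, where $|g_0|\le\frac12$ is arbitrary. Then (11) shows that $\int(f(z,\eta)-\bar f(u(z),\eta))(\chi_0-\chi_1)(\eta)\,d\eta=0$ for a.e. $z$. A countable dense family of $\chi_0,\chi_1$ shows that $f-\bar f$ does not depend on $\xi$. In particular, $V$ is a function of $u$.

Next take $g=1$. For a.e. $u$ and every rational $t$, the difference $\bar f(u,\eta)-\bar f(u,\eta-\nabla\Phi(u)t)$ is a.e. constant in $\eta$. Continuity of translations in $L^1_{\rm loc}$ extends this to every $t$. The constant is continuous and additive in $t$, so

$$\bar f(u,\eta)-\bar f(u,\eta-\nabla\Phi(u)t)=b(u)\cdot t\tag{12}$$

for some $b(u)\in\mathbb R^r$.

Write $\xi=\nabla\Phi(u)t+\xi_\perp$, with $\xi_\perp$ orthogonal to the range of $\nabla\Phi(u)$. By (12), $\bar f(u,\xi)$ equals $b(u)\cdot t$ plus a function of $\xi_\perp$. The two Gaussian components are independent, so

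$$b=\nabla\Phi^\top V\in L^2(\nu;\mathbb R^r).\tag{13}$$

**Step 3: An unpredictable loop.** Let $r\ge2$ and take $p$ smooth. Let $\Gamma:\mathbb R/\mathbb Z\to\mathbb R^r$ traverse at constant speed a circle in a coordinate plane, centered at zero, of radius $R<\operatorname{dist}(\operatorname{supp}p,\Omega^c)$. Choose $m=2^K$ with $1/s\le m<2/s$. Since $ns\ge\lambda\to\infty$, eventually $m\le n/2$. Write $|j-l|$ for the cyclic distance on $\mathbb Z/m$.

For $0\le k\le K-2$ and each multiple $i$ of $2^k$ in $\mathbb Z/m$, let $\tau_{k,i}(j)=(1-2^{-k}|j-i|)_+$. Let the $\zeta_{k,i}$ be independent and uniform in the unit ball of $\mathbb R^r$. Put $c_k=2^{3k/4}$ if $r\ge3$, and $c_k=2^k/K$ if $r=2$. With an independent $u_*\sim p$, define

$$x_j=\Gamma(j/m)+\frac R{13m}\sum_kc_k\sum_i\tau_{k,i}(j)\,\zeta_{k,i},\qquad u_j=u_*+x_j.$$

The inner sum is the linear interpolation of the $\zeta_{k,i}$. It is bounded by one and is $2^{1-k}$-Lipschitz. Also $\sum_k2^{1-k}c_k\le13$ and $\sum_kc_k=o(m)$. Hence, for every realization,

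$$3R\frac{|j-l|}m\le|x_j-x_l|\le8R\frac{|j-l|}m,\qquad\max_j|x_j-\Gamma(j/m)|=o(1).\tag{14}$$

Let $(u_l')$ be an independent copy of $(u_j)$, and condition on it. Call $j$ a *hit* if $|u_j-u_l'|\le C_0s$ for some $l$, and let $M$ be the number of hits. We claim that

$$\mathbb E\binom Ma\le Cm^2s^r\,\mathcal B^{a-1}\quad(a\ge1),\qquad\mathcal B=\begin{cases}C,&r\ge3,\\ CK^2,&r=2.\end{cases}\tag{15}$$

The case $a=1$ holds because $u_*$ has a bounded density.

For the induction, let $j$ be at distance $D\ge1$ from a nonempty set $S$ of indices. Take $k=\max(0,\lfloor\log_2(D/2)\rfloor)$, and let $i$ be a nearest multiple of $2^k$ to $j$. Then $2^k>D/4$, $\tau_{k,i}(j)\ge\frac12$, and $\tau_{k,i}$ vanishes on $S$.

Condition on all variables except $\zeta_{k,i}$. This fixes $(u_l)_{l\in S}$ and leaves $u_j$ uniform on a ball of radius comparable to $sc_k$. If $c_k\ge1$, then by (14) at most $Cc_k$ points $u'_l$ lie within $C_0s$ of that ball. The conditional probability of a hit is then at most $Cc_k^{1-r}$. The same bound is trivial if $c_k<1$.

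This probability is thus at most $CD^{-3/2}$ when $r\ge3$, and at most $CK/D$ when $r=2$. Given $0\le j_1<\dots<j_{a-1}$, each value of $D$ arises from at most two indices $j_a\in(j_{a-1},m)$. Summing over $D\le m/2$ gives $\mathbb E\binom Ma\le\mathcal B\,\mathbb E\binom M{a-1}$, which proves (15).

**Step 4: The circulation vanishes.** Apply (4) with $\omega=(u_*,\zeta)$, $A_j=A^1_{u_j}$ and $B_j=B^\chi_{u_j}$. By (14), the steps $t_j=(x_{j+1}-x_j)/s$ are bounded. By (9) and (14), $N_j^\iota\le(C/\lambda)\mathbf 1\{j\text{ is a hit}\}$. Our hypothesis gives $\mathcal B/\lambda\to0$. So (15) bounds $s$ times the right side of (4) by

$$Cs\sqrt n\Big(m^2s^r\sum_{a\ge2}(C/\lambda)^a\mathcal B^{a-1}\Big)^{1/2}\le C\sqrt{\mathcal B/\lambda}\to0.$$

For the left side, put $b_p(x)=\int p(u-x)b(u)\,du$. This is smooth near the disc bounded by $\Gamma$. Condition on $\zeta$. By (10) and (12), the $j$-th summand has expectation $b_p(x_j)\cdot t_j+o(1)$, uniformly in $j$ and $\zeta$. Since $sm<2$, the sum multiplied by $s$ is

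$$\sum_jb_p(x_j)\cdot(x_{j+1}-x_j)+o(1)=\oint_\Gamma b_p\cdot dx+o(1).$$

The last equality holds uniformly in $\zeta$: by (14), the polygons have bounded length and vanishing mesh, and converge uniformly to $\Gamma$. Therefore $\oint_\Gamma b_p\cdot dx=0$.

Divide by $R^2$ and let $R\to0$. Stokes' theorem gives $\int(b_j\partial_ip-b_i\partial_jp)\,du=0$ for all coordinates $i,j$. The admissible $p$ span $C_c^\infty(\Omega)$, and $\Omega$ is convex. Hence

$$b=\nabla\varphi\quad\text{for some }\varphi\in H^1_{\rm loc}(\Omega).\tag{16}$$

For $r=1$, (16) is automatic.

**Step 5: Returning to the ambient space.** Let $w\perp\mathrm{Tan}$. To prove (8) we must show $\langle V,w\rangle=0$. Since $V$ is a function of $u$, we may replace $w$ by $\mathbb E[w\mid u]$.

We first show that $w$ is tangent to the surface. Let $u_0$ be a Lebesgue point of $w\rho$ at which $\Phi$ is differentiable. Test $w$ against the gradient of $\varepsilon^{1-r}\psi((x-\Phi(u_0))/\varepsilon)$ and let $\varepsilon\to0$. The bi-Lipschitz bound confines the integral to $|u-u_0|\le C\varepsilon$, so

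$$\rho(u_0)\,w(u_0)\cdot\int_{\mathbb R^r}\nabla\psi(\nabla\Phi(u_0)h)\,dh=0.$$

Choose $\psi(x)=(\mathbf n\cdot x)\psi_0(x)$, where $\mathbf n$ is a normal vector and $\psi_0\ge0$ is a bump at zero. This gives $\mathbf n\cdot w(u_0)=0$. Thus $w=\nabla\Phi\,\tilde w$ with $\tilde w\in L^2(\nu;\mathbb R^r)$, and

$$\int\tilde w\cdot\nabla\varphi_0\,d\nu=0\tag{17}$$

whenever $\varphi_0=\psi\circ\Phi$ with $\psi\in C_c^\infty(\mathbb R^q)$.

Now let $\varphi_0$ be bounded and Lipschitz on $\Omega$. Extend $\varphi_0\circ\Phi^{-1}$ to a bounded Lipschitz function on $\mathbb R^q$. Approximate it locally uniformly by $\psi_k\in C_c^\infty$ with bounded Lipschitz constants. Then $\nabla(\psi_k\circ\Phi)\to\nabla\varphi_0$ weak-$*$ in $L^\infty$, so (17) holds for $\varphi_0$.

Finally, gradients of bounded Lipschitz functions approximate $\nabla\varphi$ in $L^2(\nu)$. To see this, first truncate $\varphi$. For bounded $\Omega$, use the density of $C^\infty(\overline\Omega)$ in $H^1(\Omega)$. For $\Omega=\mathbb R^r$, multiply by a slowly varying cutoff and mollify. By (13), (16) and (17),

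$$\langle V,w\rangle=\int\tilde w\cdot\nabla\varphi\,d\nu=0.\qquad∎$$

### B.2 Proof of Theorem 5.2

By Proposition 4.1, it suffices to show that every $\ell_v$ is visible. Since $T$ is injective, $v$ is a function of $x=T(z)$. By density we may assume that it is bounded and Lipschitz in $x$.

Draw $\sigma$ with probability proportional to $\exp(-\sum_i|Y_{\sigma(i)}-X_i|^2/2\gamma)$. Given the observations, the true matching and the matching $\sigma$ are independent posterior samples. For a cycle $\mathcal C=(i_1,\dots,i_k)$, with indices read cyclically, set

$$U_{\mathcal C}(v)=\frac1s\sum_lv(X_{i_l})\cdot(Y_{i_l}-Y_{i_{l+1}})=\frac1s\sum_l\big(v(X_{i_l})-v(X_{i_{l-1}})\big)\cdot(Y_{i_l}-X_{i_1}).$$

The values of $\sqrt n\,\mathbb G_n\ell_v$ under the two matchings differ by $\sum_{\mathcal C\in\sigma}U_{\mathcal C}(v)$. Swapping the two matchings on one cycle preserves their joint posterior weight and reverses the sign of that term only. Cross terms therefore vanish, and for every $v\in L^2$,

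$$\mathbb E\sum_{\mathcal C\in\sigma}U_{\mathcal C}(v)^2=2n\,\big\|\mathbb G_n\ell_v-\mathbb E[\mathbb G_n\ell_v\mid\mathcal O_n]\big\|^2\le2n\|v\|^2.\tag{18}$$

Fix $\mathcal C$, and let $L_{\mathcal C}$ be the ratio of its weight to the weight of the identity on the same indices. Replacing $\mathcal C$ by fixed points is an injection on the permutations containing $\mathcal C$. Hence

$$\mathbb P(\mathcal C\in\sigma\mid e_1,\dots,e_n)\le\min(1,L_{\mathcal C})\le L_{\mathcal C}^{1/2}.$$

Put $\delta_l=|X_{i_l}-X_{i_{l-1}}|/s$ and $E=\sum_l\delta_l^2$. Given the $X_i$, multiplying the law of the $Y_{i_l}$ by $L_{\mathcal C}^{1/2}$ produces $e^{-E/8}$ times the product of the laws $\mathcal N(\frac12(X_{i_l}+X_{i_{l-1}}),\gamma I_q)$. Under that product law,

$$|U_{\mathcal C}(v)|\le Cs\sum_l\delta_l\big(\sqrt{kE}+|\tilde\xi_l|\big)$$

with standard Gaussian $\tilde\xi_l$. Its second moment is at most $Cs^2k^2e^{E/16}$.

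By (2), $\sup_x\int e^{-|x-x'|^2/16s^2}d\alpha(x')\le C_1s^r$, where $C_1$ depends only on $\alpha$. Dropping one term of $E$ and integrating successively gives $\mathbb Ee^{-E/16}\le(C_1s^r)^{k-1}$. There are at most $n^k/k$ cycles of length $k$. For $\lambda\le\lambda_0:=1/(2C_1)$, we conclude that

$$\mathbb E\sum_{\mathcal C\in\sigma}U_{\mathcal C}(v)^2\le Cns^2\sum_{k\ge2}k(C_1\lambda)^{k-1}\le Cn\gamma.$$

Since $\lambda\le\lambda_0$ forces $\gamma\to0$, (18) shows that $\ell_v$ is visible. ∎

### B.3 Proof of Proposition 5.3

Let $w=Jh-\Pi Jh$ and $R_n=\mathbb E[\mathbb G_n\ell_w\mid\mathcal O_n]$. By (7) and $w\perp\mathrm{Tan}$,

$$h^\top\mathbf I_{n,\gamma}h=h^\top\mathbf Wh+\|R_n\|^2+o(|h|^2).$$

Since $\|w\|^2=h^\top(\mathbf G-\mathbf W)h$, it suffices to prove $\|R_n\|\ge c\|w\|/(1+\lambda)$.

Let $\chi(\xi)=\xi e^{-|\xi|^2/2}$ and $a_{ij}=w(z_i)\cdot\chi((Y_j-X_i)/s)$. The statistic $F=n^{-1/2}\sum_{i,j}a_{ij}$ is observable. By (2) and Cauchy–Schwarz,

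$$\mathbb Ea_{11}^2\le\|w\|^2,\qquad\mathbb Ea_{12}^2\le Cs^r\|w\|^2,\qquad\|\mathbb E[a_{12}\mid e_i]\|^2\le Cs^{2r}\|w\|^2\quad(i=1,2).$$

The variance formula for U-statistics gives $\operatorname{Var}F\le C(1+\lambda)^2\|w\|^2$.

With $c_q=\mathbb E[|\xi|^2e^{-|\xi|^2/2}]/q$ and $\mathcal K(\delta)=\mathbb E[\chi(\xi+\delta)\xi^\top]$, we also have

$$\mathbb E[F\,\mathbb G_n\ell_w]=c_q\|w\|^2+(n-1)\,\mathbb E\Big[w(z_1)^\top\mathcal K\Big(\frac{X_2-X_1}s\Big)w(z_2)\Big].$$

Gaussian integration by parts gives $\mathcal K(\delta)=-2^{-q/2}\nabla^2e^{-|\delta|^2/4}$. Its Fourier transform is positive semidefinite, so the last term is nonnegative. Therefore

$$c_q\|w\|^2\le\operatorname{Cov}(F,R_n)\le C(1+\lambda)\|w\|\,\|R_n\|.\qquad∎$$

### B.4 Proof of Corollary 5.4

We first show that $\mathbf I_{n,\gamma}$ is nonincreasing in $n$ at fixed $\gamma$, using the variance drop argument of [3]. Let $S_n=\mathbb E[\sum_i\ell_{Jh}(e_i)\mid\mathcal O_n]$, and let $S^{(j)}$ be the same statistic for the batch without $e_j$. The observations of that smaller batch, together with $e_j$, determine $\mathcal O_n$. Hence $(n-1)S_n=\mathbb E[\sum_jS^{(j)}\mid\mathcal O_n]$.

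Each nonempty index set occurs in the Hoeffding decompositions of at most $n-1$ of the centered variables $S^{(j)}$. It follows that $\|\sum_jS^{(j)}\|^2\le(n-1)n\|S_{n-1}\|^2$, and so $\|S_n\|^2/n\le\|S_{n-1}\|^2/(n-1)$.

Thus $\mathcal L$ is nondecreasing. It vanishes on $(0,\lambda_0]$ by Theorem 5.2, and stays strictly below $\operatorname{tr}(\mathbf G-\mathbf W)$ by Proposition 5.3. If its limit at infinity were smaller than this trace, we could choose $\lambda_k\to\infty$ and then $\gamma_k\to0$ contradicting Theorem 5.1. Take $\lambda_c=\sup\{\lambda:\mathcal L(\lambda)=0\}$. ∎

### B.5 Proof of Corollary 5.5

By the estimates in B.2, the expected number of cycles of length $k$ is at most $n(C_1\lambda)^{k-1}$. This proves the first claim.

For the second, choose a smooth divergence-free field $w$, compactly supported in the cube, with $\|w\|=1$. The model $T_\vartheta(z)=z+\vartheta w(z)$ has $\mathbf G=1$ and $\mathbf W=0$ at $\theta=0$. By Theorem 5.1, there are $\Lambda,\gamma_0$ such that $\mathbf I_{n,\gamma}\le\frac12$ whenever $\lambda\ge\Lambda$ and $\gamma\le\gamma_0$.

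For such $n,\gamma$, let $D=n^{-1/2}\sum_{\mathcal C\in\sigma}U_{\mathcal C}(w)$. Then $\mathbb ED^2=2(1-\mathbf I_{n,\gamma})\ge1$. Also $\mathbb ED^4\le C$, because $D$ is the difference of two variables distributed as $\mathbb G_n\ell_w$.

Let $D_\delta$ be the contribution to $D$ of cycles of diameter less than $\delta$. Take an independent, uniformly shifted grid of mesh $2r\delta$. Let $w'$ be $w$ minus its value at the center of the current cell, so that $\|w'\|\le C\delta$. A cycle of diameter less than $\delta$ lies in one cell with probability at least $\frac12$. In that case $U_{\mathcal C}(w)=U_{\mathcal C}(w')$, since $U_{\mathcal C}$ vanishes on constant fields. The sign symmetry of B.2 and (18) then give $\mathbb ED_\delta^2\le C\delta^2$.

Choose $\delta$ so that this is at most $\frac14$. Let $\mathcal E$ be the event that some cycle has diameter at least $\delta$. Outside $\mathcal E$ we have $D=D_\delta$. Therefore

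$$\tfrac34\le\mathbb E[D^2\mathbf 1_{\mathcal E}]\le C\,\mathbb P(\mathcal E)^{1/2}.$$

Decreasing $\delta$ if necessary finishes the proof. ∎

## C Appendix on SIM

### C.1 Proof of Theorem 6.1

Fix $h$, and define $\dot\alpha$ by $\langle\dot\alpha,\psi\rangle=\mathbb E[\nabla\psi(T(z))\cdot J(z)h]$. Put

$$K\psi(x)=\int k(x,x')\psi(x')\,d\alpha(x'),\qquad k_{\dot\alpha}(x)=\langle\dot\alpha,k(x,\cdot)\rangle.$$

We use the Hessian formula of [15], in the form recalled in [23, Eq. (20)]. It applies to curves of probability measures on a closed ball that are weak-$*$ continuously differentiable in the dual of $C^1$. In our normalization it reads

$$h^\top\mathbf Hh=\gamma\,\big\langle\dot\alpha,(I-K^2)^{-1}k_{\dot\alpha}\big\rangle,\tag{19}$$

where $I-K^2$ is invertible on $C^1$ modulo constants.

**Rewriting SIM.** We have $\int g_\gamma(y-x)g_\gamma(y-x')\,dy=e^{-|x-x'|^2/2\gamma}$. It follows that $Q$ is a Markov kernel, that it maps $\alpha$ to the density $\Psi^2$, and that

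$$\int\frac{Q(y\mid x)\,Q(y\mid x')}{\Psi(y)^2}\,dy=k(x,x').\tag{20}$$

For $\psi\in L^2(\Psi^2dy)$, let $P\psi(x)=\int\psi(y)Q(y\mid x)\,dy$ and $\mathcal A\psi(y')=\mathbb E[\psi(Y)\mid Y'=y']$. Viewing $P$ as an operator into $L^2(\alpha)$, we have $\mathcal A=P^*P$ and $K=PP^*$. By (20), $KP\psi=P\mathcal A\psi$ at every $x$. The kernel $k$ is bounded away from zero on the support of $\alpha$. So $K$, and hence $\mathcal A$, has norm less than one on centered functions.

The score of the marginal law of $Y$ is $\ell_0(y)=\langle\dot\alpha,Q(y\mid\cdot)\rangle/\Psi(y)^2$. The map $x\mapsto Q(\cdot\mid x)/\Psi^2$ is smooth into $L^2(\Psi^2dy)$, because $x\mapsto\beta(x)g_\gamma(\cdot-x)$ is smooth into $L^2(dy)$. Thus $P\psi$ is smooth, $\langle\dot\alpha,P\psi\rangle=\langle\ell_0,\psi\rangle$, and $P\ell_0=k_{\dot\alpha}$.

Set $\psi=(I-\mathcal A^2)^{-1}\ell_0$. Then $(I-K^2)P\psi=k_{\dot\alpha}$, and (19) becomes

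$$h^\top\mathbf Hh=\gamma\,\langle\ell_0,\psi\rangle.\tag{21}$$

**Computing the Fisher Information.** The laws $Q(\cdot\mid x)$ form a regular exponential family with natural parameter $2x/\gamma$. Hence the model for $(z,Y',Y)$ is differentiable in quadratic mean, and so is the model for $(Y',Y)$ [16]. The score $\ell$ of the latter in direction $h$ satisfies $\mathbb E[\ell\mid Y']=0$ and $\mathbb E[\ell\mid Y]=\ell_0(Y)$.

The function $\ell^+=\psi(Y)-\mathcal A\psi(Y')$ has the same two conditional expectations. It is visible because $\mathbb G_n\ell^+$ is observable. The remainder $\ell^-=\ell-\ell^+$ is orthogonal to every square-integrable function of $Y'$ alone or of $Y$ alone.

It remains to check that $\ell^-$ is invisible. The law of $(Y',Y)$ has a continuous positive density. Apply (4) with $m=2$ and fixed laws $A_j,B_j$ having bounded, compactly supported densities. Then $N_j^\iota=O(1/n)$, so the right side is $O(n^{-1/2})$. Every limit influence therefore satisfies

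$$\int f\,d\big((A_0-A_1)\otimes(B_0-B_1)\big)=0.$$

Hence $f=a(Y')+b(Y)$ a.e., for some measurable $a$ and $b$. Clip both to $[-L,L]$. Clipping is odd and $1$-Lipschitz, so $|a_L(Y')+b_L(Y)|\le|f|$. Dominated convergence gives $\langle f,\ell^-\rangle=0$.

Proposition 4.1 and (21) now yield

$$\frac1n\,h^\top\mathbf F_nh\to\|\ell^+\|^2=\langle\psi,(I-\mathcal A^2)\psi\rangle=\langle\ell_0,\psi\rangle=\frac1\gamma\,h^\top\mathbf Hh.\qquad∎$$
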